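# Minimax Limits of Covariance Change-Point Identification for High-Dimensional Functional Data with Subject-Specific Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a covariance change reveals about individual subjects when $p$ variables are recorded at $T$ time points on $n$ subjects. The identification theory of Santo and Zhong (2020) assumes that all subjects change at the same times. We determine how far it can be extended without this assumption. Each subject moves at its own pace, inside a known window, along the segment joining two unknown covariance matrices. These have bounded spectral norm and squared Frobenius distance at least $\rho$, and the data are conditionally Gaussian. Under unrestricted temporal dependence, the $k$th moment of the subjects' progress can be estimated consistently if and only if $\rho\gg n^{-1/k}+pn^{-(k+1)/(2k)}$. The average transition is thus recoverable once $\rho\gg p/n$. In contrast, distinguishing a common gradual change from single abrupt changes at subject-specific times has threshold $n^{-1/2}+pn^{-3/4}$. We find these rates for every range of temporal dependence, with no logarithmic gaps and no restriction on $p/n$. The lower bounds rest on a general inequality that reduces testing between mixtures of product laws to classifying one observation. The testing threshold is attained by a tuning-free test with guaranteed finite-sample level.

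## 1. Introduction

Changes in the covariance matrix of fMRI signals are used to mark the boundaries between events that a viewer perceives in a film. Santo and Zhong (2020) developed tests and estimators for such changes and applied them to 17 viewers of *Sherlock*. Most of the 20 change points they found fell into four short clusters. They suggested two reasons: connectivity may change slowly, and viewers may change at slightly different times. Under the first, every viewer passes through intermediate states. Under the second, it may be that nobody does. This paper asks whether any improvement of their procedure could tell the two apart.

Let $Y_{it}$ be the $p$-dimensional observation on subject $i=1,\ldots,n$ at time $t=1,\ldots,T$. Suppose that its subject-level covariance matrix is $\Sigma^-+a_{it}(\Sigma^+-\Sigma^-)$, where the unobserved *profile* $a_{it}$ rises from 0 to 1. The two explanations correspond to
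$$
H_0:\ a_{it}=a_t\ \text{ for all } i\qquad\text{versus}\qquad H_1:\ a_{it}=I(t>\tau_i)\ \text{ with random }\tau_i. \tag{1}
$$
If $a_t=\mathrm{pr}(\tau_i<t)$, the population covariance matrices agree at every time point. More generally, we ask which features of the law of $a_{it}$ can be identified when $\mathrm{tr}\{(\Sigma^+-\Sigma^-)^2\}\ge\rho$.

Frobenius-norm tests for large covariance matrices were developed by Li and Chen (2012), among others. Cai and Ma (2013) showed that $p/n$ is the minimax squared separation in the one-sample problem. Zhong et al. (2019) and Santo and Zhong (2020) treated temporally dependent repeated measurements and proved consistency of change point estimators. Minimax results for changes in a single sequence are given by Wang et al. (2021), Moen (2024) and Luo et al. (2026). None of these models has subject-specific transitions.

Subject-specific change points in fMRI were studied by Robinson et al. (2010) and Aston and Kirch (2012), who estimated their distribution. Latimer et al. (2015) compared stepping and ramping models for spike trains, which is the same scientific question as (1) for a different kind of data. We know of no minimax theory for (1) with high-dimensional covariance matrices.

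Our problem is also related to mixture models with weak signals, where the first unmatched moment governs the difficulty; see Wu and Yang (2020), Doss et al. (2023) and, for related latent-variable models, Balanov et al. (2026). Here the direction $\Sigma^+-\Sigma^-$ can be learned only very inaccurately from the scans outside the transition, and this partial knowledge determines the rates. A first-order version of this effect is the trade-off between training and test sample sizes found by Gerber and Polyanskiy (2022). Gerber et al. (2023) showed, for several classes of distributions, that tests built from classifiers are minimax optimal or nearly so.

Our theoretical contribution is a lower bound for pairs of profile laws with matching moments, together with procedures that attain it. For unrestricted temporal dependence, in the model of Section 2, the thresholds are as follows.

| Feature of the transition | Threshold for $\rho$ |
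|---|---|
| Average profile | $p/n$ |
| Common profile versus subject-specific steps | $n^{-1/2}+p\,n^{-3/4}$ |
| $q-1$ versus $q$ separated intermediate states | $n^{-1/(2q)}+p\,n^{-1/2-1/(4q)}$ |
| Entire law of $a_{it}$ at a given time | $n^{-o(1)}(1+p\,n^{-1/2})$ |

Passing from the population to its subjects therefore costs a power of $n$, whatever the method. The main tool is Lemma 1, a tensorization inequality that holds for arbitrary models with a shared random parameter.

On the practical side, we give a test of (1) that has no tuning parameters and keeps its level throughout the Gaussian model of Santo and Zhong (2020). Our results concern rates. We do not optimize constants or report numerical studies.

Section 2 describes the model, and Section 3 gives the lower bound. Section 4 treats the test of (1). Section 5 treats moments, intermediate states and the law of the profile. The proofs are collected in the Supplementary material.

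## 2. Data model and basic setting

The transition takes place in a known window $\mathcal W=\{t_0+1,\ldots,t_0+w\}$. Let $m=\min(t_0,T-t_0-w)$ be the length of the shorter adjacent segment, and assume $1\le w\le m$. A profile is a nondecreasing vector $a\in[0,1]^T$ that equals 0 before $\mathcal W$ and 1 after it. The profiles $a_1,\ldots,a_n$ are independent with common law $\nu$, and
$$
Y_{it}=\mu_t+\Gamma_t(a_i)Z_i,\qquad \Gamma_t(a_i)\Gamma_t(a_i)^{\mathrm T}=\Sigma^-+a_{it}\Delta,\qquad \Delta=\Sigma^+-\Sigma^-. \tag{2}
$$
The $Z_i$ are independent standard normal vectors, independent of the profiles. The means, the loading matrices and $\Sigma^\pm$ are unknown. Covariances between different times may depend on the profile. When $\nu$ is a point mass, (2) belongs to the factor model of Santo and Zhong (2020).

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For $0<\rho\le p$ and an integer $1\le L\le T$, we impose two conditions.

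**C1.** $\|\Sigma^-\|\le2$, $\|\Sigma^+\|\le2$ and $\|\Delta\|_F^2\ge\rho$.

**C2.** Given $a_i$, the covariance matrix of $(Y_{i1}^{\mathrm T},\ldots,Y_{iT}^{\mathrm T})^{\mathrm T}$ has spectral norm at most $2L$.

Condition C1 requires neither sparsity nor invertibility. In Condition C2, $L$ measures the range of temporal dependence. Conditionally independent scans satisfy it with $L=1$. For $L=T$ it follows from C1, so the dependence is unrestricted. Stationarity is never assumed.

Let $\mathcal P(\rho,\nu)$ be the set of laws of the data satisfying (2), C1 and C2 with profile law $\nu$, and let $\mathcal P(\rho)=\bigcup_\nu\mathcal P(\rho,\nu)$. Put $m_L=\lceil m/L\rceil$, $w_L=\lceil w/L\rceil$ and $N=nm_L$. Define
$$
\lambda=\min\Big(\rho,\frac{N\rho^2}{p^2}\Big),\qquad
r_k(b)=\frac1{b\,n^{1/k}}+\frac{p}{n^{(k+1)/(2k)}(b\,m_L)^{1/2}}. \tag{3}
$$
The quantity $\lambda$ is the signal left in one scan after the direction of $\Delta$ has been estimated.

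Constants $c$ and $C$ may change between appearances, but never depend on $n,p,T,t_0,w,L$ or $\rho$. In asymptotic statements $n\to\infty$, and the other quantities may vary with $n$. We write TV for total variation distance and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

## 3. Lower bounds for change point identification

A lower bound that reflects the dimension needs a prior on $\Delta$. All subjects share $\Delta$, so averaging over it makes them dependent under both hypotheses. The usual tensorization of Hellinger distance is then unavailable. The following lemma replaces it.

Let $(\Delta,S)$ be any pair of random elements, where $S$ is side information, and let $P_{0,\Delta}$ and $P_{1,\Delta}$ be probability kernels. Draw independent Bernoulli$(\theta)$ labels $\varepsilon_1,\ldots,\varepsilon_{2n}$, independently of $(\Delta,S)$. Given all of these, draw independent $X_i\sim P_{\varepsilon_i,\Delta}$. Let $P_\theta$ be the law of $(S,X_1,\ldots,X_n)$.

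**Lemma 1.** *Let $\mathcal G$ be a $\sigma$-field that contains $\sigma(S,X_2,\ldots,X_{2n})$ and is conditionally independent of $(\varepsilon_1,X_1)$ given $\Delta$. Let $G_\varepsilon=E(P_{\varepsilon,\Delta}\mid\mathcal G)$ for $\varepsilon=0,1$. If $E\,H^2(G_0,G_1)\le\eta$ for every $\theta\in(0,1)$, then*
$$
\mathrm{TV}(P_\theta,P_{\theta'})\le2(n\eta)^{1/2}\,\big|\arcsin\sqrt\theta-\arcsin\sqrt{\theta'}\big|.
$$
*In particular, $\mathrm{TV}(P_0,P_1)\le\pi(n\eta)^{1/2}$.*

Thus the cost of a shared parameter is only that the one-observation distance must be computed after learning from $2n-1$ other observations. The proof combines the score identity behind the Cramér–Rao bound with the ghost sample of Vapnik and Chervonenkis (1971). Applying the lemma to (2) gives our main result.

**Theorem 1.** *Fix $k\ge1$. Partition $\mathcal W$ into $b\le m_L$ intervals of length at most $L$. Let $\nu_0$ and $\nu_1$ be laws of profiles that are constant on each interval, and suppose that their mixed moments of all orders less than $k$ agree. Put*
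$$
\kappa=\min\Big\{1,\ b\rho,\ b\Big(\frac\rho p+\frac{N\rho^2}{p^2}\Big)\Big\}.
$$
*There are mixtures $P_\theta$ of members of $\mathcal P\{\rho,(1-\theta)\nu_0+\theta\nu_1\}$, $0\le\theta\le1$, such that*
$$
\mathrm{TV}(P_\theta,P_{\theta'})\le C_k(n\kappa^k)^{1/2}\,\big|\arcsin\sqrt\theta-\arcsin\sqrt{\theta'}\big|,
$$
*where $C_k$ depends only on $k$.*

**Corollary 1.** *Under the conditions of Theorem 1, suppose $\rho\le\delta r_k(b)$ with $\delta\le1/2$. For every test of $\mathcal P(\rho,\nu_0)$ against $\mathcal P(\rho,\nu_1)$, the maximal type I and type II errors sum to at least $1-C_k\delta^{k/2}$.*

For $L=1$ we may take $b=w$, and the constancy requirement is empty. The bounds remain true if the means and the covariance matrix on the longer segment are known.

The case $k=1$ applies to common change points. Let $\nu_0$ and $\nu_1$ be point masses at the steps located at $t_0$ and $t_0+w$. If $\rho\le c\,r_1(w_L)$, no estimator has error below $w/2$ with probability above $2/3$ uniformly. The next two sections concern the larger thresholds that arise for $k\ge2$.

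## 4. Synchrony tests of change points

Fix $0<v_0\le1/4$. In (1), we take $H_1$ to mean that $\tau_i\in\{t_0,\ldots,t_0+w\}$ and $\mathrm{var}(\tau_i)\ge v_0w^2$. For example, the uniform law is allowed when $v_0=1/12$.

Assume $n\ge6$ and let $n_1=\lfloor n/6\rfloor$. To remove the means, form the differences $\tilde Y_{jt}=(Y_{2j-1,t}-Y_{2j,t})/\sqrt2$ for $j\le3n_1$. The first $n_1$ of them estimate the direction of change:
$$
\hat\Delta=\frac1{n_1m}\sum_{j=1}^{n_1}\Big(\sum_{t>T-m}\tilde Y_{jt}\tilde Y_{jt}^{\mathrm T}-\sum_{t\le m}\tilde Y_{jt}\tilde Y_{jt}^{\mathrm T}\Big),\qquad A=\frac{\hat\Delta}{\|\hat\Delta\|_F}, \tag{4}
$$
with $A=0$ if $\hat\Delta=0$. Write $A=A_+-A_-$ for the decomposition into positive and negative parts, and put $B_\pm=I_w\otimes A_\pm$.

Arrange the remaining differences in $n_1$ pairs. For the $j$th pair, stack the scans in $\mathcal W$ into vectors $X,X'\in\mathbb R^{pw}$, and set
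$$
V_j=\sum_{\pm}\Big\{\tfrac14\big(X^{\mathrm T}B_\pm X-X'^{\mathrm T}B_\pm X'\big)^2-\big(X^{\mathrm T}B_\pm X'\big)^2\Big\}.
$$
At nominal level $\alpha\in(0,1)$, we reject $H_0$ if
$$
\sum_jV_j>\Big\{2\log(1/\alpha)\sum_jV_j^2\Big\}^{1/2}. \tag{5}
$$
This is a directional measure of kurtosis in the spirit of Mardia (1970), calibrated by sign symmetry as in Efron (1969). We treat $A_+$ and $A_-$ separately so that profile-dependent temporal covariances cannot cancel the signal.

**Theorem 2.**

*(i) If $\rho\le\delta r_2(w_L)$ with $\delta\le1/2$, then for every test of (1) the maximal errors over $\mathcal P(\rho)$ sum to at least $1-C\delta$. For $L=1$, this holds for each specified law of $\tau_i$, tested against the common profile $a_t=\mathrm{pr}(\tau_i<t)$.*

*(ii) Test (5) has size at most $\alpha$ whenever the subjects are independent copies of a Gaussian vector, whatever its mean and covariance matrix.*

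*(iii) For every $\epsilon>0$ there is $C=C(\alpha,\epsilon,v_0)$ such that, if $n\ge C$ and $\rho\ge Cr_2(w_L)$, test (5) has power at least $1-\epsilon$ against every member of $\mathcal P(\rho)$ satisfying $H_1$.*

The minimax threshold for (1) is therefore
$$
r_2(w_L)=\frac1{w_L\sqrt n}+\frac p{n^{3/4}\sqrt{w_Lm_L}},
$$
and test (5) attains it without knowledge of $L$, $\rho$ or the law of $\tau_i$.

## 5. Identification of transition profiles

We next ask how much of the law of $a_{it}$ can be recovered at a given $t\in\mathcal W$. Let $\beta_k=E(a_{it}^k)$, and define
$$
e_k=\min\big\{1,\ n^{-1/2}(1+\lambda^{-k/2})\big\}.
$$

**Theorem 3.** *Fix $k\ge1$. There is $c_k>0$ such that every estimator $\tilde\beta$ satisfies*
$$
\sup_{\mathcal P(\rho)}\mathrm{pr}\big(|\tilde\beta-\beta_k|\ge c_ke_k\big)\ge1/3.
$$
*There is also an estimator $\hat\beta_k\in[0,1]$, not depending on $L$ or $\rho$, such that for every $\epsilon>0$,*
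$$
\sup_{\mathcal P(\rho)}\mathrm{pr}\big(|\hat\beta_k-\beta_k|>C_{k,\epsilon}\,e_k\big)\le\epsilon.
$$
*Hence $\beta_k$ has a uniformly consistent estimator if and only if $\rho/r_k(1)\to\infty$.*

The estimator, defined in Section S5, compares the scans at time $t$ with synthetic scans of known progress.

To see the gap between population and subjects, fix $T$ and $\mathcal W$ and let $\tau_i$ be uniform. The population covariance matrix then has a cluster of $w+1$ change points. Suppose that
$$
p/n\ll\rho\ll p/n^{3/4}.
$$
By Theorem 3 with $k=1$, the average profile is estimated consistently, so every change point in the cluster is found. By Theorem 2(i), no test does asymptotically better than guessing, in the minimax sense, at deciding whether each subject changed once or $w+1$ times.

Finer questions require higher moments.

**Corollary 2.** *Fix $q\ge1$. Consider the hypothesis that $a_{it}$ takes at most $q-1$ values other than 0 and 1. Test it against the alternative that $a_{it}$ has $q$ atoms in $(0,1)$ whose masses, mutual distances and distances from 0 and 1 are all at least $(q+1)^{-2}$. The minimax sum of errors over $\mathcal P(\rho)$ tends to 1 if $\rho/r_{2q}(1)\to0$, and to 0 if $\rho/r_{2q}(1)\to\infty$.*

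**Corollary 3.** *The law of $a_{it}$ can be estimated consistently in 1-Wasserstein distance, uniformly over $\mathcal P(\rho)$, if and only if $\liminf\log\lambda/\log n\ge0$. Equivalently, $\rho\ge n^{-o(1)}(1+pN^{-1/2})$.*

## Supplementary material

### S1. Proof of Lemma 1

Let $\varphi\in[0,1]$ be a function of $(S,X_1,\ldots,X_n)$. Its expectation is a polynomial in $\theta$. For $0<\theta<1$, put
$$
h_i=\frac{\varepsilon_i-\theta}{\theta(1-\theta)},\qquad \bar h_i=E(h_i\mid S,X_1,\ldots,X_{2n}).
$$
Differentiating the Bernoulli weights gives $dE\varphi/d\theta=E\{(\varphi-\frac12)\sum_{i\le n}h_i\}$. The variables $h_{n+1},\ldots,h_{2n}$ are centered and independent of $\varphi$. Subtracting them and conditioning, we obtain
$$
\frac{d}{d\theta}E\varphi=E\Big\{(\varphi-\tfrac12)\sum_{i\le n}(\bar h_i-\bar h_{n+i})\Big\}.
$$
Exchanging observations $i$ and $n+i$, with their labels, preserves the joint law. It changes the sign of $\bar h_i-\bar h_{n+i}$ and fixes the other differences. The differences are therefore orthogonal, and the Cauchy–Schwarz inequality gives
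$$
|dE\varphi/d\theta|^2\le\tfrac n4E(\bar h_1-\bar h_{n+1})^2\le nE\bar h_1^2.
$$

Let $\psi_0,\psi_1$ be densities of $G_0,G_1$, and put $\psi_\theta=(1-\theta)\psi_0+\theta\psi_1$. Given $\mathcal G$, the label $\varepsilon_1$ is Bernoulli$(\theta)$, and given also this label, $X_1\sim G_{\varepsilon_1}$. Hence $E(h_1\mid\mathcal G,X_1)=\{(\psi_1-\psi_0)/\psi_\theta\}(X_1)$. Jensen's inequality yields
$$
E\bar h_1^2\le E\int\frac{(\psi_1-\psi_0)^2}{\psi_\theta}\le\frac{\eta}{\theta(1-\theta)},
$$
where the last step uses $(\sqrt{\psi_0}+\sqrt{\psi_1})^2\le\psi_\theta/\{\theta(1-\theta)\}$. Integrate the derivative bound over $\theta$ and take the supremum over $\varphi$. ∎

### S2. Two lemmas on Gaussian mixtures

Let $\phi$ denote standard Gaussian measure on the Euclidean space at hand, and $\|\cdot\|_r$ the $L^r$ norm. For $F=\sum_\alpha c_\alpha\mathrm{He}_\alpha\in L^2(\phi)$, let $F^{[j]}$ be its Hermite component of degree $j$, and put
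$$
\widetilde F(u)=\int F(x)e^{u^{\mathrm T}x-|u|^2/2}\,d\phi(x)=\sum_\alpha c_\alpha u^\alpha.
$$
For a polynomial $P=\sum c_\alpha u^\alpha$, write $[P]^2=\sum\alpha!\,c_\alpha^2$. This equals $E|P(\zeta)|^2$ for a standard complex Gaussian vector $\zeta$. Moreover, $\|F^{[j]}\|_2$ is the $[\cdot]$ norm of the degree-$j$ part of $\widetilde F$.

For a tensor $M$ of order $j$,
$$
[\langle M,u^{\otimes j}\rangle]^2\le j!\,\|M\|_F^2. \tag{6}
$$
Indeed, equality holds for symmetric $M$, and symmetrization is an orthogonal projection. It follows that homogeneous polynomials of degrees $i$ and $j$ satisfy
$$
[PP']^2\le\tbinom{i+j}i[P]^2[P']^2\le2^{i+j}[P]^2[P']^2. \tag{7}
$$

We use two published results. The first is Gaussian hypercontractivity (Nelson, 1973): for $0\le x\le1$ and $r\ge2$,
$$
\sum_jx^j\|F^{[j]}\|_2^2\le\|F\|_{1+x}^2,\qquad\|F^{[j]}\|_r\le(r-1)^{j/2}\|F^{[j]}\|_2. \tag{8}
$$
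The second is the Maurey–Pisier inequality (Pisier, 1986): for a polynomial $F$ of a standard Gaussian vector and $r\ge2$,
$$
\|F-EF\|_r\le C\sqrt r\,\big\||\nabla F|\big\|_r. \tag{9}
$$

For symmetric $B$ with $\|B\|\le1/2$, let $\ell_B$ be the density of $N(0,I+B)$ with respect to $\phi$. Then $\widetilde{\ell_B}(u)=\exp(u^{\mathrm T}Bu/2)$. Thus $\ell_B$ has only even components, and $\ell_B^{[2j]}$ is a homogeneous polynomial of degree $j$ in $B$. Direct integration and (6) give
$$
\|\ell_B\|_2^2=\det(I-B^2)^{-1/2}\le e^{\|B\|_F^2},\qquad\|\ell_B^{[2j]}\|_2^2\le\|B\|_F^{2j}. \tag{10}
$$

**Lemma 2.** *Let $\psi_0,\psi_1\in L^2(\phi)$ be probability densities with only even components. Suppose that $\|\psi_\varepsilon^{[2j]}\|_2^2\le K^j$ for $\varepsilon=0,1$ and all $j\ge1$, and that $\psi_0^{[2j]}=\psi_1^{[2j]}$ for $j<k$. Then $H^2(\psi_0,\psi_1)\le C_kK^k$.*

*Proof.* Since $H^2\le2$, we may assume $K\le1/(16k^2)$. Orthogonality gives $\|\psi_1-\psi_0\|_2^2\le8K^k$. By (8),
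$$
\|\psi_0-1\|_{2k}\le\sum_{j\ge1}(2k\sqrt K)^j\le4k\sqrt K,
$$
so $\phi(\psi_0<1/2)\le(8k)^{2k}K^k$. Where $\psi_0\ge1/2$, we have $(\sqrt{\psi_1}-\sqrt{\psi_0})^2\le2(\psi_1-\psi_0)^2$. Elsewhere it is at most $|\psi_1-\psi_0|\le1+(\psi_1-\psi_0)^2$. Therefore $H^2\le\{16+(8k)^{2k}\}K^k$. ∎

Now let $g$ be standard Gaussian in the space of symmetric $p\times p$ matrices with the Frobenius inner product. Then $\|g\|_F^2$ is chi-squared with $p(p+1)/2$ degrees of freedom. The Paley–Zygmund inequality gives $\phi(\|g\|_F^2\ge p^2/4)\ge1/12$. Since $E\|g\|\le C\sqrt p$, there is an absolute constant $C_0\ge1$ for which
$$
\mathcal E=\{g:\|g\|_F^2\ge p^2/4,\ \|g\|\le C_0\sqrt p\}
$$
has $\phi(\mathcal E)\ge1/24$.

**Lemma 3.** *Let $\sigma>0$ satisfy $\omega:=C_0\sigma\sqrt p\le1/2$. Let $f\in L^2(\phi)$ be a probability density supported on $\mathcal E$, and put $D=\log\|f\|_2^2\ge0$. For $a\in[0,1]^b$, define*
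$$
F_a=\int\ell_{\mathrm{diag}(a)\otimes\sigma g}\,f(g)\,d\phi(g).
$$
*Then $\|F_a^{[2j]}\|_2^2\le\{Cb\sigma^2(p+D)\}^j$ for all $j\ge1$, with an absolute constant $C$.*

*Proof.* First let $j>p$. For $g\in\mathcal E$, put $B=\mathrm{diag}(a)\otimes\sigma g$ and $x=1/(2\omega\sqrt b)$. Then $\|xB\|\le1/2$ and $\|xB\|_F^2\le p/4$. By homogeneity and (10),
$$
\|\ell_B^{[2j]}\|_2^2\le x^{-2j}e^{p/4}\le(6b\omega^2)^j.
$$
Averaging over $g$ proves the claim in this range.

Now let $j\le p$. Write $u=(u_1,\ldots,u_b)$ with $u_s\in\mathbb R^p$, and put $z=\frac\sigma2\sum_sa_su_su_s^{\mathrm T}$. Then
$$
\widetilde{F_a}(u)=\int e^{\langle g,z\rangle}f(g)\,d\phi(g)=e^{\mathrm{tr}(z^2)/2}\,\widetilde f(z).
$$
Its part of degree $2j$ in $u$ is
$$
\sum_{i+2l=j}\frac{\{\mathrm{tr}(z^2)/2\}^l}{l!}\,\langle M_i,z^{\otimes i}\rangle, \tag{11}
$$
where $M_i$ is a symmetric tensor with $i!\|M_i\|_F^2=\|f^{[i]}\|_2^2$. We bound the two factors separately.

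*The factor involving $f$.* We follow the usual proof of the level-$i$ inequality (O'Donnell, 2014, Chapter 9). Interpolation between $\|f\|_1=1$ and $\|f\|_2$ gives $\|f\|_{1+x}^2\le e^{2xD}$. For $i\ge1$, taking $x=i/(i+D)$ in (8) gives
$$
i!\,\|f^{[i]}\|_2^2\le\{e^2(i+D)\}^i.
$$
As a polynomial in $u$, the expression $\langle M_i,z^{\otimes i}\rangle$ is represented by the tensor $(\sigma/2)^i\,\mathrm{diag}(a)^{\otimes i}\otimes M_i$, viewed as having order $2i$ on $\mathbb R^{bp}$. By (6), $(2i)!\le4^i(i!)^2$ and $i\le p$,
$$
[\langle M_i,z^{\otimes i}\rangle]^2\le(b\sigma^2)^i\,i!\,\|f^{[i]}\|_2^2\le\{e^2b\sigma^2(p+D)\}^i. \tag{12}
$$

*The trace factor.* Let $U$ be the $p\times b$ matrix with columns $u_s$, and put $R(U)=\mathrm{tr}\{(U^{\mathrm T}U)^2\}$. The coefficients of $\mathrm{tr}(z^2)$ are nonnegative and at most those of $\sigma^2R/4$. It therefore suffices to bound $[R^l]=\|R(U)\|_{2l}^l$ for standard complex Gaussian $U$, where $2\le2l\le p$.

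The transposes here involve no conjugation, so $ER(U)=0$. The gradients of the real and imaginary parts of $R$ have norm at most $C\|UU^{\mathrm T}U\|_F$. Put $d_1=\min(b,p)$ and $d_2=\max(b,p)$, and let $J$ be whichever of $U^{\mathrm T}U$ and $UU^{\mathrm T}$ has size $d_1$. Then $\|UU^{\mathrm T}U\|_F\le\|U\|\,\|J\|_F$.

Each entry of $J$, including the diagonal entries, is a sum of $d_2$ independent centered subexponential variables. By Bernstein's inequality, its $L^{4l}$ norm is at most $C(\sqrt{ld_2}+l)\le C\sqrt{ld_2}$. Minkowski's inequality then bounds the $L^{4l}$ norm of $\|J\|_F$ by $Cd_1\sqrt{ld_2}$. The $L^{4l}$ norm of $\|U\|$ is at most $C(\sqrt{d_2}+\sqrt l)\le C\sqrt{d_2}$; see Vershynin (2018, Theorems 2.8.1 and 4.4.5) for these two standard bounds. Inequality (9) and Hölder's inequality now give
$$
\|R\|_{2l}\le C\sqrt l\cdot\sqrt{d_2}\cdot d_1\sqrt{ld_2}=Clbp.
$$
Since $l!\ge(l/e)^l$,
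$$
\big[\{\mathrm{tr}(z^2)/2\}^l/l!\big]^2\le(Cb\sigma^2p)^{2l}. \tag{13}
$$

The sum (11) has at most $2^j$ terms. Combining (7), (12) and (13) completes the proof. ∎

### S3. Proofs of Theorem 1 and Corollary 1

*Construction.* Suppose that the segment after $\mathcal W$ has length $m$. Otherwise, reverse time and replace $a$ by $1-a$, which preserves the moment assumption. Set $\mu_t=0$, $\Sigma^-=I$ and $\Sigma^+=I+\Delta$.

The scans before $\mathcal W$ are independent standard normal vectors. Cut the segment after $\mathcal W$ into $m_L$ intervals of length at most $L$. On each of these, and on each of the $b$ intervals in $\mathcal W$, a subject repeats one Gaussian vector with the covariance matrix prescribed by (2). All these vectors are independent given $\Delta$ and the profiles. Conditions C1 and C2 hold whenever $\|\Delta\|\le1$ and $\|\Delta\|_F^2\ge\rho$.

We apply Lemma 1 with $S$ equal to the data of the $n$ subjects outside $\mathcal W$. The observation $X_i$ consists of the $b$ vectors inside $\mathcal W$, generated with a profile from $\nu_{\varepsilon_i}$. Let $\mathcal G$ be generated by $S$ and $(\varepsilon_i,a_i,X_i)$ for $2\le i\le2n$. It remains to choose a prior on $\Delta$ for which
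$$
E\,H^2(G_0,G_1)\le C_k\kappa^k. \tag{14}
$$
Put $c_0=1/(16C_0^2)$. If $\kappa\ge c_0$, take $\Delta=(\rho/p)^{1/2}I$. Then (14) follows from $H^2\le2$.

In the remaining cases we will have $\|\Delta\|\le1/2$. Identify a profile with its $b$ values in the window. The density of $G_\varepsilon$ is then
$$
\psi_\varepsilon=\int E\big(\ell_{\mathrm{diag}(a)\otimes\Delta}\mid\mathcal G\big)\,d\nu_\varepsilon(a).
$$
The degree-$2j$ component of the integrand is a polynomial of degree $j$ in $a$. The moment assumption therefore gives $\psi_0^{[2j]}=\psi_1^{[2j]}$ for $j<k$.

*The case $\kappa=b\rho<c_0$.* Again take $\Delta=(\rho/p)^{1/2}I$. By (10), Lemma 2 applies with $K=b\rho$, and (14) follows.

*The case $\kappa=b(\rho/p+N\rho^2/p^2)<c_0$.* Take $\Delta=\sigma g$, where $\sigma^2=4\rho/p^2$ and $g$ has density $f_0=I_{\mathcal E}/\phi(\mathcal E)$. Then $\|\Delta\|_F^2\ge\rho$ and $\|\Delta\|\le\omega=2C_0(\rho/p)^{1/2}\le1/2$.

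Condition on the labels and profiles in $\mathcal G$, which are independent of $g$. At most $nm_L+2nb\le3N$ independent vectors in $\mathcal G$ have laws that depend on $g$. Their joint density is $\ell_{B(g)}$ for a block diagonal matrix with $\|B(g)\|\le1/2$ and $\|B(g)\|_F^2\le3Np\omega^2=C_1N\rho$. The posterior density of $g$ is
$$
f=f_0\ell_{B(g)}\Big/\int f_0\ell_{B(g)}\,d\phi(g).
$$
The denominator is the marginal density of these vectors. Writing $E_0$ for expectation when they are standard normal, Jensen's inequality and (10) give
$$
E\|f\|_2=E_0\Big\{\int f_0^2\ell_{B(g)}^2\,d\phi(g)\Big\}^{1/2}\le(24e^{C_1N\rho})^{1/2}.
$$
Thus $D=\log\|f\|_2^2$ satisfies $\mathrm{pr}(D>C_1N\rho+x)\le5e^{-x/2}$, and so $E(p+D)^k\le C_k(p+N\rho)^k$.

By Lemma 3, Lemma 2 applies conditionally on $\mathcal G$ with $K=Cb\sigma^2(p+D)$. Taking expectations,
$$
E\,H^2(G_0,G_1)\le C_k\{b\rho p^{-2}(p+N\rho)\}^k=C_k\kappa^k.
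$$
This proves (14) and Theorem 1. ∎

For Corollary 1, note that $\rho$ is at most $2\delta$ times one of the two terms of $r_k(b)$. For the first term, $b\rho\le2\delta n^{-1/k}$. For the second, $b\le m_L$ gives
$$
b(\rho/p+N\rho^2/p^2)\le2\delta n^{-(k+1)/(2k)}+4\delta^2n^{-1/k}\le4\delta n^{-1/k}.
$$
In both cases $n\kappa^k\le(4\delta)^k$. The maximal errors of any test sum to at least $1-\mathrm{TV}(P_0,P_1)$, which proves the claim. ∎

### S4. Proof of Theorem 2

Given the profiles, each difference $\tilde Y_j$ is centered Gaussian and satisfies C1 and C2. Its profile $\bar a$ is the average of two independent profiles.

Let $\Omega$ and $\Omega'$ be conditional covariance matrices of $l$ scans of such differences. Their spectral norms are at most $2\min(L,l)$. For a symmetric $p\times p$ matrix $M$ and $B=I_l\otimes M$,
$$
\mathrm{tr}(B\Omega B\Omega')\le\|\Omega'\|\,\mathrm{tr}(B\Omega B)\le4l\min(L,l)\|M\|_F^2\le\frac{8l^2\|M\|_F^2}{\lceil l/L\rceil}. \tag{15}
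$$

**Lemma 4.** *For $\epsilon,\eta\in(0,1/2]$ there is $C=C(\epsilon,\eta)$ with the following property. If $n\ge6$ and $\rho\ge Cp/N$, then under any law in $\mathcal P(\rho)$, with probability at least $1-\epsilon$,*
$$
A\Delta=s\big(\Delta^2/\|\Delta\|_F^2+\Xi\big),\qquad|\mathrm{tr}\,\Xi|\le\eta,\quad\|\Xi\|_F\le\eta,\quad s\ge(\lambda/C)^{1/2}.
$$

*Proof.* The estimator $\hat\Delta$ is unbiased given the profiles. A centered Gaussian vector with covariance $\Omega$ has $\mathrm{var}(X^{\mathrm T}BX)=2\,\mathrm{tr}\{(B\Omega)^2\}$. Hence (15) gives $E\langle M,\hat\Delta-\Delta\rangle^2\le C\|M\|_F^2/N$ for symmetric $M$, and by symmetrization for every $M$.

Put $\varrho=\|\Delta\|_F^2\ge\rho$, $\Xi=(\hat\Delta-\Delta)\Delta/\varrho$ and $s=\varrho/\|\hat\Delta\|_F$. Applying the last bound to $M=\Delta$, and then entry by entry, we get
$$
E(\mathrm{tr}\,\Xi)^2\le\frac C{N\varrho},\qquad E\|\Xi\|_F^2\le\frac{Cp}{N\varrho},\qquad E\|\hat\Delta\|_F^2\le\varrho+\frac{Cp^2}N.
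$$
Markov's inequality gives the result. Note that $|\mathrm{tr}\,\Xi|\le1/2$ excludes $\hat\Delta=0$. ∎

*Part (i).* Let $\tau_i$ equal $t_0$ or $t_0+w$ with equal probabilities, so that its variance is $w^2/4$. Compare this with the common profile equal to $1/2$ on $\mathcal W$. The first moments agree, so Corollary 1 applies with $k=2$ and $b=w_L$. For $L=1$, it applies with $b=w$ to any law of $\tau_i$ and its mean profile.

*Part (ii).* Condition on $A$. The vectors $X$ and $X'$ are independent copies of a centered Gaussian vector. Replacing them by $(X+X')/\sqrt2$ and $(X-X')/\sqrt2$ preserves their joint law. It also exchanges $(X^{\mathrm T}B_\pm X-X'^{\mathrm T}B_\pm X')/2$ with $X^{\mathrm T}B_\pm X'$, and so changes $V_j$ to $-V_j$. Thus the $V_j$ are independent and symmetric. Hoeffding's inequality, applied given their absolute values, bounds the probability of (5) by $\alpha$.

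*Part (iii).* We have $r_2(w_L)\ge p/N$, so Lemma 4 applies with $\eta=1/2$ and failure probability $\epsilon/2$. Condition on an $A$ satisfying its conclusion. Put $\gamma_\pm=\mathrm{tr}(A_\pm\Delta)$ and $\gamma^2=\gamma_+^2+\gamma_-^2$. Since $\gamma_+-\gamma_-\ge s/2$, we have $\gamma^2\ge c\lambda$.

Let $\Omega$ be the conditional covariance matrix of $X$ given the profiles. For $B=B_\pm$, the corresponding term of $V_j$ has expectation
$$
\tfrac12\mathrm{var}\{\mathrm{tr}(B\Omega)\}+E\|B^{1/2}\Omega B^{1/2}\|_F^2-\|B^{1/2}(E\Omega)B^{1/2}\|_F^2.
$$
The difference of the last two terms is nonnegative by convexity. Also,
$$
\mathrm{tr}(B_\pm\Omega)=w\,\mathrm{tr}(A_\pm\Sigma^-)+\gamma_\pm\sum_{t\in\mathcal W}\bar a_t,
$$
and the sum has variance $\mathrm{var}(\tau_i)/2$. Therefore $EV_j\ge v_0w^2\gamma^2/4$.

Given the profiles, the quadratic and bilinear expressions that are squared in $V_j$ have means at most $w\gamma$ in absolute value. By (15), their variances are at most $Cw^2/w_L$. Hypercontractivity (8) gives $EV_j^2\le Cw^4(\gamma^4+w_L^{-2})$, and hence
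$$
\frac{EV_j^2}{n_1(EV_j)^2}\le\frac C{v_0^2}\Big(\frac1n+\frac1{nw_L^2\lambda^2}\Big)=:\xi.
$$
Chebyshev's inequality shows that $\sum V_j\ge n_1EV_1/2$, except with probability at most $4\xi$. Markov's inequality shows that the right side of (5) is below $n_1EV_1/2$, except with probability at most $8\xi\log(1/\alpha)$.

Finally, $\rho\ge C'r_2(w_L)$ with $C'\ge1$ implies $\sqrt n\,w_L\lambda\ge C'$. Taking $n$ and $C'$ large makes the two exceptional probabilities sum to at most $\epsilon/2$. ∎

### S5. Proofs of Theorem 3 and Corollaries 2 and 3

*Lower bound.* Use profiles equal to 0 before $t$ and 1 after $t$. Under $\nu_\varepsilon$, give the value $a_t=j/k$ mass $2^{1-k}\binom kj$, for $0\le j\le k$ with $j\equiv\varepsilon\pmod2$. By the formula for $k$th finite differences, the moments of order below $k$ agree. The $k$th moments differ by $2^{1-k}k!/k^k$.

Apply Theorem 1 to the window $\{t\}$ with $b=1$. Its shorter adjacent segment has length between $m$ and $2m$, so
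$$
\kappa\le\min(1,\ \rho,\ \rho/p+2N\rho^2/p^2).
$$
If $\rho\ge p/N$, then $\kappa\le3\min(1,\lambda)$. Otherwise $\kappa\le3/n$. In both cases $n\kappa^k\le C_ke_k^{-2}$.

Take $\theta=1/2$ and $\theta'=1/2+ce_k$, with $c=c(k)$ small enough that $\mathrm{TV}(P_\theta,P_{\theta'})\le1/3$. The two values of $\beta_k$ differ by a fixed positive multiple of $e_k$. Under one of the mixtures, any estimator errs by at least half this difference with probability at least $1/3$. The same then holds for the supremum over $\mathcal P(\rho)$.

*The estimator.* Take $A$ from (4), and arrange the other differences in $\lfloor2n_1/3\rfloor$ triples $(\tilde Y,\tilde Y',\tilde Y'')$. Below, subscripts denote time. For $0\le x\le1$, put
$$
X(x)=\sqrt{1-x}\,\tilde Y_1+\sqrt x\,\tilde Y_T',
$$
$$
Q(x)=X(x)^{\mathrm T}AX(x)-\tilde Y_1''^{\mathrm T}A\tilde Y_1'',\qquad Q=\tilde Y_t^{\mathrm T}A\tilde Y_t-\tilde Y_1''^{\mathrm T}A\tilde Y_1''.
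$$
All expectations that follow are conditional on $A$. Since $X(x)\sim N(0,\Sigma^-+x\Delta)$, the law of $Q$ given $\bar a_t=x$ is that of $Q(x)$. The $l$th cumulant of $Q(x)$ is
$$
2^{l-1}(l-1)!\,\big[\mathrm{tr}\{(A\Sigma^-+xA\Delta)^l\}+(-1)^l\mathrm{tr}\{(A\Sigma^-)^l\}\big]. \tag{16}
$$
Writing $\bar\beta_i=E\bar a_t^{\,i}$, we therefore have coefficients $c_{ji}$ with
$$
EQ(x)^j=\sum_{i=0}^jc_{ji}x^i,\qquad y_j:=EQ^j=\sum_{i=0}^jc_{ji}\bar\beta_i.
$$

For $1\le j\le k$, let $\hat y_j$ be the sample mean of $Q^j$. Obtain $\hat c_{j0},\ldots,\hat c_{jj}$ by interpolating the sample means of $Q(x)^j$ at $x=0,1/j,\ldots,1$. Starting from $\check\beta_0=1$, define $\check\beta_j$ as the projection onto $[0,1]$ of
$$
\Big(\hat y_j-\sum_{i<j}\hat c_{ji}\check\beta_i\Big)\Big/\hat c_{jj}. \tag{17}
$$
The identities $\bar\beta_j=2^{-j}\sum_i\binom ji\beta_i\beta_{j-i}$ express $\beta_k$ as a fixed polynomial in $\bar\beta_1,\ldots,\bar\beta_k$. Evaluate this polynomial at the $\check\beta_j$ and project onto $[0,1]$ to obtain $\hat\beta_k$. Set $\hat\beta_k=0$ if there are no triples or a denominator vanishes.

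*Upper bound.* We may assume that $e_k$ is below any given constant depending on $k$ and $\epsilon$, since otherwise the claim is trivial. Then $n$ and $n\lambda$ are large. Because $(N\rho/p)^2\ge n\lambda$, Lemma 4 applies with failure probability $\epsilon/2$ and a small $\eta=\eta(k)$. Condition on its conclusion.

We have $\|A\Sigma^-\|_F\le2$, $\|A\Delta\|_F\le2s$ and $|\mathrm{tr}(A\Delta)|\le2s$. The trace of a product of two or more matrices is bounded by the product of their Frobenius norms. The first cumulant is $x\,\mathrm{tr}(A\Delta)$. Thus the coefficient of $x^i$ in (16) is at most $C_ls^i$ in absolute value. The moment–cumulant formula gives
$$
|c_{ji}|\le C_js^i,\qquad c_{jj}=\sum_{\Pi}\prod_{J\in\Pi}2^{|J|-1}(|J|-1)!\,\mathrm{tr}\{(A\Delta)^{|J|}\},
$$
where $\Pi$ runs over the partitions of $\{1,\ldots,j\}$.

For $l\le k$, the quantity $s^{-l}\mathrm{tr}\{(A\Delta)^l\}$ is within $C_k\eta$ of $\mathrm{tr}(\Delta^{2l})/\|\Delta\|_F^{2l}$. The latter lies in $[0,1]$ and equals 1 for $l=1$. Hence $c_{jj}\ge s^j/2$ for all $j\le k$ when $\eta$ is small.

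The coefficient bounds also show that $EQ^{2j}$ and $EQ(x)^{2j}$ are at most $C(1+s)^{2j}$. By Chebyshev's inequality, with probability at least $1-\epsilon/2$,
$$
|\hat y_j-y_j|+\sum_i|\hat c_{ji}-c_{ji}|\le Cn^{-1/2}(1+s)^j\qquad(1\le j\le k).
$$
Since $n^{-1/2}(1+1/s)^k\le Ce_k$ is small, this gives $\hat c_{jj}\ge s^j/4$. It follows from (17) that
$$
s^j|\check\beta_j-\bar\beta_j|\le Cn^{-1/2}(1+s)^j+C\sum_{i<j}s^i|\check\beta_i-\bar\beta_i|.
$$
Induction yields $|\check\beta_j-\bar\beta_j|\le Cn^{-1/2}(1+1/s)^j\le Ce_k$. The polynomial defining $\hat\beta_k$ is Lipschitz on $[0,1]^k$, so $|\hat\beta_k-\beta_k|\le Ce_k$.

Finally, $e_k\to0$ if and only if $n\lambda^k\to\infty$. By (3), this is equivalent to $\rho/r_k(1)\to\infty$. ∎

*Proof of Corollary 2.* For the lower bound we use Chebyshev–Lobatto quadrature. Let $a_t=\sin^2(\pi J/M)$, with $J$ uniform on $\{0,\ldots,M-1\}$. Its $j$th power is a trigonometric polynomial of degree $j$ in $2\pi J/M$, so its $j$th moment is the same for all $M>j$.

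For $M=2q$, there are $q-1$ atoms in $(0,1)$. For $M=2q+2$, there are $q$, each of mass $1/(q+1)$, and all gaps are at least $\sin^2(\pi/M)\ge(q+1)^{-2}$. The two laws agree in all moments of order below $2q$. Corollary 1, applied to the window $\{t\}$, gives the first assertion.

For the second, take a null law supported on $\{0,1,x_1,\ldots,x_{q-1}\}$. The polynomial $x(1-x)\prod_l(x-x_l)^2$ is nonnegative on $[0,1]$ and has mean zero under this law. It has degree $2q$, and its coefficients are bounded in terms of $q$. Under any alternative, one of the $q$ atoms is at distance at least $(q+1)^{-2}/2$ from every $x_l$. The mean of the polynomial is then at least some $c_q>0$.

The two sets of vectors $(\beta_1,\ldots,\beta_{2q})$ are therefore separated by a positive distance depending only on $q$. By Theorem 3, choosing the set nearer to the estimated vector is a uniformly consistent test. ∎

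*Proof of Corollary 3.* The stated condition is equivalent to $e_k\to0$ for every $k$. It is necessary by Theorem 3, because $\beta_k$ is $k$-Lipschitz in the 1-Wasserstein distance.

For sufficiency, choose a law on $[0,1]$ whose moments minimize $\sum_k2^{-k}|\beta_k-\hat\beta_k|$. Theorem 3 and dominated convergence show that this estimator is uniformly consistent in the metric $\sum_k2^{-k}|\beta_k-\beta_k'|$. This metric and the Wasserstein distance both induce the weak topology on the compact space of laws on $[0,1]$. They are therefore uniformly equivalent, and the result follows. ∎
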